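\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathbf A}\newcommand{\R}{\mathbf R}\newcommand{\W}{\mathbf W}
\newcommand{\X}{\mathbf X}\newcommand{\U}{\mathbf U}\newcommand{\I}{\mathbf I}
\newcommand{\Y}{\mathbf Y}\newcommand{\x}{\mathbf x}\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}\newcommand{\rr}{\mathbf r}\newcommand{\uu}{\mathbf u}
\newcommand{\eps}{\varepsilon}\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\supp}{supp}\DeclareMathOperator{\tr}{tr}

\title{List Recovery to Capacity and Near-Global Minimization of Block Sparse Costs for Gaussian Matrices with Polynomially Long Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study block sparse solutions of $\y=\A\x$, where $\A$ is a Gaussian matrix with $m$ rows and $N$ blocks of $D$ columns, and $\y$ is arbitrary and may depend on $\A$. Let $M=m/D\le N$. For every $\eps\in(0,1)$ there is a constant $C$ such that, if $M\ge C$ and $D\ge M^C\log N$, then with high probability the following can be done for every $\y$ in $N^CD^3$ real operations. All solutions with at most $(1-\eps)M$ nonzero blocks can be listed, stably under noise. This is optimal up to $\eps$, and is twice the sparsity at which uniqueness ends. In the same range, best subset selection can be solved within a factor $1+\eps$ in both the residual and the number of blocks. If $N\ge(1+\eps)M$, the nonconvex cost of block zero-point attracting projection can be minimized globally up to an additive error $\eps M$. The proofs show that the correlations of all blocks with the residual of an unknown fit can be extrapolated from a constant number of guessed blocks.
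\end{abstract}

\section{Introduction}
Compressed sensing \cite{Donoho,Candes} recovers a sparse vector from fewer linear measurements than it has entries. In many applications the nonzero entries come in groups \cite{EM}. Split $\x\in\mathbb R^n$ into blocks $\x_1,\dots,\x_N$ of length $D$, and let $\|\x\|_{2,0}$ count the nonzero blocks. Given an $m\times n$ matrix $\A$ with $m\le n$, the basic problem is
\begin{equation}\label{l20}
\min\|\x\|_{2,0}\quad\text{s.t.}\quad \y=\A\x .
\end{equation}
Its natural scale is $M=m/D$, since any $\lceil M\rceil$ blocks of a generic matrix represent every $\y$. The problem is NP-hard \cite{Nat}, and its noisy form is hard to approximate \cite{FKT}. Long blocks do not help in the worst case, because a scalar instance can be replaced by $(\A\otimes\I_D,\y\otimes\mathbf e_1)$.

The standard efficient methods are $l_{2,1}$ minimization and block greedy pursuit \cite{EM,EKB}. For Gaussian matrices and long blocks, $l_{2,1}$ minimization recovers all signals with $K<N/2$ nonzero blocks when $M$ exceeds $4K(1-K/N)$ asymptotically \cite{SPH,Stojnic}. Message passing approaches $M=K$ as $D$ grows, but only for a signal chosen independently of $\A$ \cite{DJM}. When $K<M<2K\le N$, some vectors $\y$ have several sparse representations, and the appropriate task is to list them. Over finite fields, efficient list decoding up to capacity is known for specially constructed codes \cite{GR}. Over the reals, list-decodable regression \cite{KKK,RY} uses far more samples than capacity requires.

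Liu, Jin and Gu \cite{LJG} proposed a nonconvex alternative, block zero-point attracting projection (BZAP), which extends \cite{JGM}. It takes projected gradient steps on
\begin{equation}\label{zap}
\min J_\alpha(\x)=\sum_{k=1}^NF(\alpha\|\x_k\|)\quad\text{s.t.}\quad\y=\A\x ,
\end{equation}
where $F(w)=2w-w^2$ on $[0,1]$ and $F(w)=1$ for $w>1$. They bounded the error of the minimizer in a small ball around the true signal. The scalar version of this penalty has also been studied by the replica method \cite{SO}. Neither analysis answers the question behind the method: can the \emph{global} minimum of (\ref{l20}) or (\ref{zap}) be found efficiently?

This paper answers it, up to an arbitrarily small loss, for Gaussian matrices with polynomially long blocks. Fix $\eps\in(0,1)$ and assume
\begin{equation}\label{long}
M\ge C,\qquad D\ge M^C\log N,
\end{equation}
where $C=C(\eps)$ is large. With high probability, three statements hold for all $\y\in\mathbb R^m$ at once.
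\begin{itemize}
\item All solutions with at most $(1-\eps)M$ nonzero blocks can be listed stably in polynomial time (Theorem~\ref{thm:list}). Hence (\ref{l20}) is solved exactly whenever its value is at most $(1-\eps)M$, and approximately otherwise.
\item In that range of sparsity, the best sparse least squares fit can be approximated within a factor $1+\eps$ in both the residual and the number of blocks (Theorem~\ref{thm:subset}).
\item If $n\ge(1+\eps)m$, then (\ref{zap}) can be solved within an additive error $\eps M$, for every $\alpha$ (Theorem~\ref{thm:zap}).
\end{itemize}
We know of no earlier polynomial-time guarantee of these kinds for Gaussian matrices. The algorithm is not the BZAP iteration, and its exponent is far too large for practical use.

Guessing a small sample of the solution and then rebuilding the solution piece by piece are ideas from dense constraint satisfaction \cite{AKK,GGR,FKKV}. Our contribution is to show that they apply here for every $\y$. This rests on a norm inequality in the spirit of Haagerup's inequality for free groups \cite{Haagerup}, which we prove by comparing moments as in \cite{HT}. We also use a Pietsch-type reweighting (see \cite{Tropp}), Maurey's sampling argument \cite{Pisier}, hard thresholding pursuit \cite{Foucart,BFH}, and a half-quadratic representation of $F$ \cite{Geman}.

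Section 2 describes the algorithm and Section 3 analyzes its steps. Section 4 proves the three theorems, and Section 5 concludes.

\textbf{Notation.} The entries of $\A$ are independent $\mathcal N(0,1/m)$. For a set $H$ of blocks, $\A_H$ is the corresponding submatrix, and $\x_H$ is $\x$ with the other blocks set to zero. Supports are sets of blocks. A set is \emph{admissible} if it has at most $(1-\eps/2)M$ elements. We write $\x^S$ for the least squares fit of $\y$ supported on $S$, and $\rho(S)=\|\y-\A\x^S\|$. Put
\[
\U_k=\A_k\A_k^\top,\qquad \X_k=\U_k-\E\U_k=\U_k-\I/M .
\]
Constants never depend on $m,N,D,K,\y$ or $\alpha$. An event holds \emph{with high probability} (w.h.p.) if, for a large enough constant $C$ in (\ref{long}), it fails with probability at most $\exp(-2\sqrt D)$. Running time counts arithmetic operations, square roots and comparisons.

\section{Score Extrapolation Algorithm}
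Given weights $\gamma\in\{0,\dots,G\}^N$ and $\lambda\ge0$, define
\[
\W_\gamma=\sum_k\gamma_k\U_k,\qquad \R_\gamma=\lambda(\lambda\I+\W_\gamma)^{-1},\qquad c_\gamma=\tr\R_\gamma/m .
\]
For $\lambda=0$, $\R_\gamma$ means the orthogonal projector onto $\ker\W_\gamma$. The value of the weighted fit to a vector $\rr$ is
\begin{equation}\label{psi}
\psi(\gamma)=\rr^\top\R_\gamma\rr=\min_{\supp\z\subseteq\supp\gamma}\Big\{\|\rr-\A\z\|^2+\lambda\!\!\sum_{k\in\supp\gamma}\!\!\frac{\|\z_k\|^2}{\gamma_k}\Big\}.
\end{equation}
We use two \emph{regimes}. In the \emph{projection regime}, $\lambda=0$ and $G=B=1$, and $\gamma$ is \emph{valid} if its support is admissible. In a \emph{ridge regime}, $\lambda>0$, $G\ge1$ and $B\ge1$ are constants, and $\gamma$ is valid if $|\supp\gamma|\le BM$.

Fix a polynomial $p$ of degree $L$ and an integer $s$. A \emph{guess} is a set $Y$ of at most $s$ blocks, with numbers $\gamma_l\in\{1,\dots,G\}$ and $t_l\in\{1,\dots,\lceil M\rceil\}$ for $l\in Y$. For a weighted set $Z$ put
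\[
\uu(Z)=p\Big(\sum_{l\in Z}\gamma_l\U_l\Big)\rr,\qquad g_k(Z)=\uu(Z)^\top\X_k\uu(Z).
\]
The \emph{score} of block $k$ under the guess is the multilinear extrapolation
\begin{equation}\label{score}
\hat g_k=\sum_{Y'\subseteq Y}g_k(Y')\prod_{l\in Y'}t_l\prod_{l\in Y\setminus Y'}(1-t_l).
\end{equation}

Fix also $\delta>0$ and $Q=\lceil2B/\delta\rceil$. For a vector $\rr$ and a set $S$, the list $\mathcal R(\rr,S)$ consists of all valid weight vectors that can be built as follows.
\begin{enumerate}
\item Split $\{1,\dots,N\}$ into $Q$ intervals, possibly empty, and delete $S$ from them to obtain $\Lambda_1,\dots,\Lambda_Q$.
\item For each $i$, choose a guess and a multiset of at most $\delta M$ weights from $\{1,\dots,G\}$. Give these weights to the highest-scoring blocks of $\Lambda_i$, with larger weights for larger scores.
\item Give weight $G$ to the blocks in $S$ and weight $0$ to all remaining blocks.
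\end{enumerate}
Since $M\le N$, there are $N^{O(1)}$ choices.

Signals with a large dynamic range need one more step. Put $\sigma=(\eps/400)^2$ and $b=\lfloor\sigma M/6\rfloor$. For admissible $S$, take $\gamma=\mathbf 1_S$ in the projection regime, and set $\tilde\A=\R_\gamma\A_{S^c}/\sqrt{c_\gamma}$ and $\tilde\y=\R_\gamma\y$. The \emph{pursuit step} starts from $H=\emptyset$ and repeats the following $20b^2$ times. It fits $\tilde\y$ on $\tilde\A_H$ by least squares, obtaining $\z$, and replaces $H$ by the $2b$ largest blocks of $\z+\tilde\A^\top(\tilde\y-\tilde\A\z)$. It returns the set $S\cup H$ with the smallest residual seen. Table~\ref{tab} combines the two steps.

\begin{table}[ht]
\centering
\caption{Outline of the list recovery procedure}\label{tab}
\begin{tabular}{l}
\hline
\textbf{Input:} $\A$, $\y$, and $K\le(1-\eps)M$.\\
\textbf{Initialize:} $\mathcal S=\{\emptyset\}$, $\mathcal L=\emptyset$.\\
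\textbf{Repeat:} for every $S\in\mathcal S$,\\
\quad enlarge $S$ to $S_1$ by the pursuit step;\\
\quad for every $\mathbf 1_{S_2}\in\mathcal R(\y-\A\x^{S_1},S_1)$ in the projection regime,\\
\qquad add to $\mathcal L$ the truncation of $\x^{S_2}$ to its $K$ largest blocks;\\
\qquad for every $j\le(1-\eps/2)M$, put the set of the $j$ largest blocks\\
\qquad of $\x^{S_2}$ into the family $\mathcal S$ for the next round.\\
\textbf{Until:} $\lceil12/\sigma\rceil+1$ rounds are complete. Output $\mathcal L$.\\
\hline
\end{tabular}
\end{table}

\emph{The choice of parameters}: The regime and a target accuracy $\beta$ are fixed first. They determine $\delta$, then a score accuracy $\eta$, then $p$, then $s$, and finally the constant in (\ref{long}). Table~\ref{tab} uses $\beta=\sqrt\sigma/300$.

\section{Accuracy of the Extrapolated Scores}
We begin with standard properties of $\A$. Put $a=\eps/8$.

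\begin{lemma}\label{lem:gauss}
Fix a regime and $\delta\in(0,1/16]$. The following hold w.h.p.

(a) For admissible $H$, the singular values of $\A_H$ lie in $[a,2]$. If $|H|\le BM$, then $\|\A_H\|\le2+\sqrt B$.

(b) If $n\ge(1+\eps)m$ and $H_0$ consists of the first $\lceil(1+\eps)M\rceil$ blocks, then all $m$ singular values of $\A_{H_0}$ are at least $\eps/4$.

(c) If $\gamma$ is valid, $H\cap\supp\gamma=\emptyset$ and $|H|\le\delta M$, then $\|\A_H^\top\R_\gamma\A_H-c_\gamma\I\|\le10\sqrt\delta$.
\end{lemma}
\begin{proof}
The singular values of a $d_1\times d_2$ standard Gaussian matrix, $d_1\ge d_2$, lie within $\sqrt{d_2}+t$ of $\sqrt{d_1}$ except with probability $2\exp(-t^2/2)$ \cite{DS}. Take $t=\eps\sqrt m/8$ and a union bound over at most $(N+1)^{BM}$ sets to get (a) and (b).

If $\mathbf g\sim\mathcal N(0,\I/m)$ and $0\preceq\R\preceq\I$, then $|\mathbf g^\top\R\mathbf g-\tr\R/m|\le2\sqrt t+2t$ except with probability $2\exp(-mt)$ \cite{LM}. Since $\A_H$ is independent of $\R_\gamma$, we may apply this with $t=3\delta$ on a $1/4$-net of the unit sphere of $\mathbb R^{|H|D}$, of size at most $9^{\delta m}$. Thus (c) fails for one pair $(\gamma,H)$ with probability at most $2\exp(-0.8\delta m)$. There are only $N^{O(M)}$ pairs.
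\end{proof}

By (a), $c_\gamma\ge c_0$ for all valid $\gamma$, where $c_0=\eps/2$ in the projection regime and $c_0=\lambda/(\lambda+G(2+\sqrt B)^2)$ in a ridge regime.

Now let $\gamma$ be valid, let $Z=\supp\gamma$, and let $\Omega$ be disjoint from $Z$. Consider the sets $e=\{k\}\cup I$ with $k\in\Omega$, $I\subseteq Z$ and $1\le|I|\le2L$. Define the mixed differences
\[
\boldsymbol\Xi(e)=\sum_{I'\subseteq I}(-1)^{|I'|}\,p(\W_{Z\setminus I'})\,\X_k\,p(\W_{Z\setminus I'}),\qquad \W_{Y}=\sum_{l\in Y}\gamma_l\U_l .
\]
For real coefficients $f(e)$, define a norm by
\[
\|f\|_*^2=\max\Big\{\sum_eM^{-|e|}f(e)^2,\ \max_{v\in Z\cup\Omega}\sum_{e\ni v}M^{1-|e|}f(e)^2\Big\}.
\]
The next lemma is an operator norm bound, which is why our results hold for all $\y$ at once.

\begin{lemma}\label{lem:norm}
There is a constant $C_p$, depending only on $p$, $G$ and $B$, with the following property. For every constant $\omega$, w.h.p.,
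\[
\Big\|\sum_ef(e)\boldsymbol\Xi(e)\Big\|\le C_p\|f\|_*
\]
for all valid $\gamma$, all $\Omega$ disjoint from $\supp\gamma$ with $|\Omega|\le M^\omega$, and all $f$.
\end{lemma}
\begin{proof}
First fix $\gamma$, $\Omega$ and $f$. Write $\W_{Z\setminus I'}=\W_\gamma-\sum_{l\in I'}\gamma_l\U_l$ and expand. By inclusion--exclusion, the only products that survive in $\boldsymbol\Xi(e)$ are those containing every $\U_l$ with $l\in I$. In particular, the same expression vanishes when $|I|>2L$. The sum in the lemma is therefore a bounded linear combination of boundedly many matrices
\[
\Y=\sum_{k\in\Omega}\ \sum_{l_1<\dots<l_j\in Z}f(k,l_1,\dots,l_j)\,\mathbf w(k,l_1,\dots,l_j),\qquad j\le2L .
\]
Here $\mathbf w$ is a word with a fixed pattern and length $\ell\le2L+1$. It contains $\X_k$ once and each $\gamma_{l_i}\U_{l_i}$ at least once, and its other letters are $\W_\gamma$. \emph{Mark} the letter $\X_k$ and the first occurrence of each $\U_{l_i}$. Extend $f$ by zero to $\Omega\times Z^j$, and let $\mu$ give mass $1/M$ to every block index. Then $\|f\|_*$ bounds the $L^2(\mu)$ norm of $f$, and also its $L^2(\mu)$ norm with any one variable held fixed.

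\emph{Wick expansion.} The trace of $(\Y\Y^\top)^\tau$ involves $2\tau$ \emph{copies} of the word, or of its reversal, and $P=2\tau\ell$ letters. It is a sum over closed walks of $2P$ steps that alternate between row and column indices of $\A$. Each letter takes two steps through one column. Its expectation is a sum over pairings $\pi$ of the steps. The centering of $\X_k$ removes the pairings that match the two steps of an $\X$ letter with each other.

A pairing identifies the row positions into $V_1$ classes and the column positions into $V_2$ classes. These are the vertices of a connected multigraph with $P$ edges, and the walk traverses each edge exactly twice. Let $\chi=P+1-V_1-V_2\ge0$. Summing over the row indices and over the column indices within blocks gives the factor
\[
m^{V_1-P}D^{V_2}=m^{1-\chi}M^{-V_2}.
\]
It remains to sum over one block index per column class. We obtain an upper bound by replacing $f$ by $|f|$ and each weight by $G$, and by dropping the condition that a repeated letter has the same index as its marked occurrence. Hence
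\begin{equation}\label{wick}
\E\tr(\Y\Y^\top)^\tau\le G^P\sum_\pi m^{1-\chi(\pi)}\int\prod_{\text{copies}}|f|\;d\mu^{\otimes V_2}.
\end{equation}
In the integral, each copy of $f$ is evaluated at the classes of its marked letters. A class of $\X$ letters ranges over $\Omega$, and a class without $\X$ letters ranges over $Z$. The term is zero if some class is mixed, or if two marked letters of one copy share a class, so we exclude these cases.

\emph{The integral.} Choose a spanning tree of the multigraph, rooted at a row class. There are $\chi$ edges outside the tree. Call a copy \emph{bad} if it traverses one of them, so that at most $2\chi$ copies are bad. In a bad copy use
\[
|f(k,l_1,\dots,l_j)|\le M^L\|f(k,\cdot)\|_{L^2(\mu)},
\]
which leaves a factor depending on one variable.

Order the column classes so that ancestors precede descendants. Call the earliest variable of each factor its \emph{first} variable. If $v$ is a variable of a good copy but not its first, that copy visits both $v$ and a vertex outside the subtree of $v$. It must traverse the edge from $v$ to its parent. This edge is traversed only twice, so \emph{each class is a non-first variable of at most two factors}.

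Integrate the classes from last to first. When $v$ is reached, the factors whose first variable is $v$ depend on $v$ alone. Choose two factors that depend on $v$, including all those for which $v$ is not first. This is possible if $v$ ranges over $\Omega$, since the class then contains at least two $\X$ letters, which belong to different copies. If $v$ ranges over $Z$, we may fill the two places with the constant function $1$, whose $L^2(\mu)$ norm is at most $\sqrt B$. Bound the other factors depending on $v$ by their suprema, and apply Cauchy--Schwarz to the chosen two. In the end, every factor has been replaced by its $L^2$ norm, or by the supremum over its first variable of its $L^2$ norm in the others. The integral in (\ref{wick}) is therefore at most $B^PM^{2L\chi}\|f\|_*^{2\tau}$.

\emph{The sum over pairings.} Let $d=\lfloor m/M^{2L}\rfloor$, and let $\boldsymbol\Theta$ be a $d\times d$ standard Gaussian matrix. Summing over all pairings, Wick's formula and the tail bound quoted in Lemma~\ref{lem:gauss} give
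\[
\sum_\pi d^{-\chi(\pi)}=\frac1d\,\E\tr(\boldsymbol\Theta\boldsymbol\Theta^\top/d)^P\le\E(\|\boldsymbol\Theta\|^2/d)^P\le C_0^P\qquad(P\le d),
\]
with $C_0$ absolute. Thus $\E\|\Y\|^{2\tau}\le m(C_0GB)^P\|f\|_*^{2\tau}$. Taking $\tau=\lfloor d/(2\ell)\rfloor$, we find that $\|\Y\|\le3(C_0GB)^\ell\|f\|_*$ except with probability $m\exp(-2\tau)$.

Finally, $\Y$ is linear in $f$, and $f$ lies in a space of dimension at most $M^\omega(BM+1)^{2L}$. Take a $1/2$-net of its $\|\cdot\|_*$ unit ball, and a union bound over this net, the patterns, $\gamma$ and $\Omega$. The logarithm of the number of events is at most $M^{O(1)}\log N$, while $\tau$ is at least a constant times $D/M^{2L}$. Condition (\ref{long}) completes the proof. The net costs a factor $2$, so $C_p$ does not depend on $\omega$.
\end{proof}

\begin{lemma}\label{lem:score}
Fix a regime and $\eta\in(0,1]$. There are $p$ and $s$ for which the following holds w.h.p. For every valid $\gamma$ and every $\rr$, there are a guess and a number $o$ such that
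\[
\sum_{k\in H}\Big|\hat g_k+o-\|\A_k^\top\R_\gamma\rr\|^2\Big|\le\eta\|\rr\|^2
\]
for all admissible $H$ disjoint from $\supp\gamma$.
\end{lemma}
\begin{proof}
Assume $\|\rr\|=1$ and put $Z=\supp\gamma$. By Lemma~\ref{lem:gauss}(a), the spectrum of $\W_\gamma$ lies in $\{0\}\cup[a^2,4]$ in the projection regime, and in a fixed bounded interval in a ridge regime. By Weierstrass's theorem, one polynomial $p$ gives $\|p(\W_\gamma)-\R_\gamma\|\le\eta/24$ for all valid $\gamma$. Put $o=\|\uu(Z)\|^2/M$, so that $g_k(Z)+o=\|\A_k^\top\uu(Z)\|^2$. Since $\|\A_H\|\le2$,
\[
\sum_{k\in H}\big|g_k(Z)+o-\|\A_k^\top\R_\gamma\rr\|^2\big|\le4\|\uu(Z)-\R_\gamma\rr\|\,\|\uu(Z)+\R_\gamma\rr\|\le\eta/2 .
\]
It remains to find a guess with $\sum_{k\in H}|\hat g_k-g_k(Z)|\le\eta/2$ for all such $H$.

Put $\Psi_0=(2L+1)C_p^2$, $s_0=\lceil16\Psi_0/\eta^2\rceil$ and $s=\lceil4(B+1)s_0\rceil$. Consider the guesses contained in $Z$ that use the weights $\gamma$. For each, choose an admissible $H\subseteq Z^c$ maximizing the last sum, and let $\Omega$ be the union of these sets. Then $|\Omega|\le M^{3s+1}$ for large $M$, so Lemma~\ref{lem:norm} applies.

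First, we choose sampling probabilities. Let $\theta(e)=\rr^\top\boldsymbol\Xi(e)\rr$ and $q^e=\prod_{v\in e}q_v$. Minimize
\[
\Psi=\sum_e\frac{\theta(e)^2}{q^e}\quad\text{subject to}\quad q_v\ge\frac1M,\quad\sum_{v\in Z\cup\Omega}\Big(q_v-\frac1M\Big)=1 .
\]
At a minimizer, $\phi_v=-\partial\Psi/\partial q_v=q_v^{-1}\sum_{e\ni v}\theta(e)^2/q^e$ is maximal at every $v$ with $q_v>1/M$. Hence
\[
\max_v\phi_v=\sum_v(q_v-1/M)\phi_v\le\sum_vq_v\phi_v\le(2L+1)\Psi .
\]
Take $f(e)=\theta(e)/q^e$. Since $q_v\ge1/M$,
\[
\sum_eM^{-|e|}f(e)^2\le\Psi,\qquad\sum_{e\ni v}M^{1-|e|}f(e)^2\le\phi_v .
\]
Lemma~\ref{lem:norm} gives $\Psi=\sum_ef(e)\theta(e)\le C_p\sqrt{(2L+1)\Psi}$. Therefore $\Psi\le\Psi_0$.

Next, we sample. For $l\in Z$ let $w_l=\lceil1/(s_0q_l)\rceil\le\lceil M\rceil$. Independently set $t_l=w_l$ with probability $1/w_l$, and $t_l=0$ otherwise. Then $\E t_l=1$, $\operatorname{Var}t_l\le1/(s_0q_l)$, and $\E|\supp t|\le(B+1)s_0$. Formula (\ref{score}), with $Y=\supp t$, evaluates at $t$ the multilinear polynomial that interpolates $g_k$ on the subsets of $Z$. Expanding it about the all-ones vector gives, for $k\in\Omega$,
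\[
\hat g_k-g_k(Z)=\sum_{I\ne\emptyset}\theta(\{k\}\cup I)\prod_{l\in I}(t_l-1).
\]
These terms are orthogonal, so
\[
\E\sum_{k\in\Omega}\frac{(\hat g_k-g_k(Z))^2}{q_k}\le\frac{\Psi_0}{s_0}.
\]
By Markov's inequality, some outcome has $|\supp t|\le s$ and makes this sum at most $2\Psi_0/s_0$. That outcome is a guess. Its maximizing set $H$ lies in $\Omega$ and has $\sum_{k\in H}q_k\le2$. Cauchy--Schwarz bounds its error by $2\sqrt{\Psi_0/s_0}\le\eta/2$.
\end{proof}

Accurate scores let us rebuild an unknown weight vector one interval at a time.

\begin{lemma}\label{lem:replace}
Fix a regime and $\beta>0$. For suitable $\delta,p,s$ and a constant $C_\beta$, the following hold w.h.p.

(a) For every $\rr$ and $S$, and every valid $\gamma$ equal to $G$ on $S$, the list $\mathcal R(\rr,S)$ contains a permutation $\gamma'$ of $\gamma$ with $\psi(\gamma')\le\psi(\gamma)+\beta\|\rr\|^2$.

(b) In the projection regime, let $\y,\x,S$ be arbitrary with $|S\cup\supp\x|\le(1-3\eps/4)M$, and put $\rr=\y-\A\x^S$. Then $\mathcal R(\rr,S)$ contains some $\mathbf 1_{S'}$ with
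\[
\|\x^{S'}-\x\|\le C_\beta\|\y-\A\x\|+\beta\rho(S).
\]
\end{lemma}
\begin{proof}
Take $\delta\le\min(1/16,\eps/4)$ with $\xi=10\sqrt\delta/c_0\le1/2$. Let $\gamma$ be valid, let $\z$ be the minimizer in (\ref{psi}), and let $\Lambda$ be a set such that $H=\Lambda\cap\supp\gamma$ has at most $\delta M$ elements. Obtain $\gamma^\circ$ by setting $\gamma$ to zero on $\Lambda$, and write $\R=\R_{\gamma^\circ}$, $c=c_{\gamma^\circ}$. Woodbury's formula, or the projection formula when $\lambda=0$, gives
\[
\Delta(\gamma):=\psi(\gamma^\circ)-\psi(\gamma)=\rr^\top\R\A_H\big(\lambda\boldsymbol\Gamma^{-1}+\A_H^\top\R\A_H\big)^{-1}\A_H^\top\R\rr ,
\]
where $\boldsymbol\Gamma$ has diagonal blocks $\gamma_k\I_D$, $k\in H$. Put $h(0)=0$, $h(g)=1/(c+\lambda/g)$ for $g>0$, and
\[
\Sigma(\gamma)=\sum_{k\in\Lambda}h(\gamma_k)\|\A_k^\top\R\rr\|^2 .
\]
By Lemma~\ref{lem:gauss}(c), $\Sigma/(1+\xi)\le\Delta\le\Sigma/(1-\xi)$, both for $\gamma$ and for every permutation of it within $\Lambda$.

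Apply Lemma~\ref{lem:score} to $\gamma^\circ$, and let $\gamma'$ be the permutation within $\Lambda$ that gives larger weights to larger scores. The function $h$ is nondecreasing and at most $1/c_0$, and the offset $o$ contributes equally to both arrangements. The rearrangement inequality therefore gives $\Sigma(\gamma')\ge\Sigma(\gamma)-2\eta\|\rr\|^2/c_0$. It follows that
\[
\psi(\gamma')\le\psi(\gamma)+2\xi\Delta(\gamma)+2\eta\|\rr\|^2/c_0 .
\]
Expanding the quadratic in (\ref{psi}) about its minimizer and evaluating it at $\z-\z_\Lambda$ gives $\Delta(\gamma)\le(4+\lambda)\|\z_\Lambda\|^2$. Also $\|\z\|^2\le\|\rr\|^2/a^2$ in the projection regime, and $\|\z\|^2\le G\|\rr\|^2/\lambda$ in a ridge regime. Thus, with $C_1$ independent of $\delta$ and $\eta$,
\begin{equation}\label{swap}
\psi(\gamma')\le\psi(\gamma)+C_1\sqrt\delta\,\|\z_\Lambda\|^2+C_1\eta\|\rr\|^2,\qquad\|\z\|^2\le C_1\|\rr\|^2 .
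\end{equation}

For (a), choose the intervals so that each $\Lambda_i$ contains at most $\delta M$ elements of $\supp\gamma$. This is possible when $\delta M\ge1$. Apply (\ref{swap}) to the sets $\Lambda_i$ one after another, each time to the current weights. When $j$ sets remain, one of them has $\|\z_{\Lambda_i}\|^2\le C_1\|\rr\|^2/j$, and we treat that one next. The final vector belongs to $\mathcal R(\rr,S)$, and the total increase of $\psi$ is at most
\[
\big(C_1^2\sqrt\delta\,(1+\log Q)+C_1Q\eta\big)\|\rr\|^2 .
\]
This is at most $\beta\|\rr\|^2$ if first $\delta$ and then $\eta$ is small enough.

For (b), put $T=S\cup\supp\x$ and $\nu=\|\y-\A\x\|$. Choose the intervals as above for $\gamma=\mathbf 1_T$. Apply (\ref{swap}) to each $\Lambda_i$ separately, always starting from $\gamma$. This gives $H_i\subseteq\Lambda_i$ with $|H_i|=|T\cap\Lambda_i|$. Since $\psi(\mathbf 1_Y)=\rho(Y)^2$ for $Y\supseteq S$, the set $Y_i=(T\setminus\Lambda_i)\cup H_i$ satisfies
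\[
\rho(Y_i)^2\le\nu^2+C_1\sqrt\delta\,\|\z_{\Lambda_i}\|^2+C_1\eta\|\rr\|^2 .
\]
The set $T\cup H_i$ is admissible, and $\x^{Y_i}$ vanishes on $\Lambda_i\setminus H_i$. Hence
\[
a\|\x_{\Lambda_i\setminus H_i}\|\le a\|\x-\x^{Y_i}\|\le\nu+\rho(Y_i).
\]
Let $S'=S\cup H_1\cup\dots\cup H_Q$. Then $|S'|=|T|$ and $\mathbf 1_{S'}\in\mathcal R(\rr,S)$. Squaring and summing over $i$ gives
\[
a^2\|\x_{S'^c}\|^2\le4Q\nu^2+\big(2C_1^2\sqrt\delta+2C_1Q\eta\big)\rho(S)^2 .
\]
Finally, $\|\x^{S'}-\x\|\le(1+2/a)\|\x_{S'^c}\|+\nu/a$ by Lemma~\ref{lem:gauss}(a). Choose $\delta$ and then $\eta$ small enough.
\end{proof}

The last lemma is a block form of known bounds for hard thresholding pursuit \cite{Foucart,BFH}.

\begin{lemma}\label{lem:htp}
W.h.p., for every $\y$, every admissible $S$, and every $H^*\subseteq S^c$ with $|H^*|\le2b$, the pursuit step returns a set $S_1$ with $\rho(S_1)\le10\rho(S\cup H^*)$.
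\end{lemma}
\begin{proof}
Lemma~\ref{lem:gauss}(c) with $\delta=\sigma$ gives $\|\tilde\A_Y^\top\tilde\A_Y-\I\|\le1/20$ for $Y\subseteq S^c$ with $|Y|\le6b$. Let $\z^*$ be the fit of $\tilde\y$ on $H^*$, with residual $\rho^*=\rho(S\cup H^*)$. Let $\z$ be the fit on the current set $H$, with residual $\rho$. Then $\|\z-\z^*\|\le1.03(\rho+\rho^*)$.

Let $\mathbf v=\z+\tilde\A^\top(\tilde\y-\tilde\A\z)$, let $H'$ be the next set, and put $Y=H\cup H'\cup H^*$. Then
\[
\|\mathbf v_{H'}-\z^*\|\le2\|\mathbf v_Y-\z^*\|\le2\big(\|\z-\z^*\|/20+1.03\rho^*\big).
\]
So the next residual is at most $0.11\rho+3.3\rho^*$. As long as $\rho>10\rho^*$, the residual at least halves in each iteration.

Under the same condition, $u=\|\z^*_{H^*\setminus H}\|$ satisfies $\rho\le\rho^*+1.03u$ and $u\le1.03(\rho+\rho^*)$, so $u/2\le\rho\le2u$. Hence $\rho\in[\zeta/2,\,2\sqrt{2b}\,\zeta]$, where $\zeta>0$ is one of the at most $2b$ block norms of $\z^*$. Each such interval contains at most $2b+3$ terms of a halving sequence. Since $2b(2b+3)<20b^2$, some iterate has $\rho\le10\rho^*$.
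\end{proof}

\section{Recovery of the Global Minimum}
In each theorem below, $\eps\in(0,1)$ is fixed, $C=C(\eps)$ is large enough, $m\le n$, and (\ref{long}) holds. Each conclusion holds with probability at least $1-\exp(-\sqrt D)$ over the Gaussian matrix $\A$, simultaneously for all inputs. The algorithms are deterministic and use at most $N^CD^3$ operations. Indeed, each proof uses boundedly many of the events of Section 3, and $N^{O(1)}$ linear algebra computations of size at most $O(n)$.

\subsection{All sparse solutions}
\begin{theorem}\label{thm:list}
For every $\y\in\mathbb R^m$ and $K\le(1-\eps)M$, the procedure of Table~\ref{tab} outputs a list $\mathcal L$ of vectors with at most $K$ nonzero blocks such that
\[
\min_{\hat\x\in\mathcal L}\|\hat\x-\x\|\le C\|\y-\A\x\|\qquad\text{for every $\x$ with }\|\x\|_{2,0}\le K .
\]
\end{theorem}
\begin{proof}
Each round multiplies the number of sets by $N^{O(1)}$, and the number of rounds is constant. Fix $\x$, and put $T=\supp\x$ and $\nu=\|\y-\A\x\|$. Let $T_i$ be the set of the $ib$ largest blocks of $\x$. We may assume $b\ge\sigma M/12$. We show that after round $i$, either a suitable vector is already in $\mathcal L$, or $\mathcal S$ contains a set $S$ with
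\begin{equation}\label{inv}
|S\setminus T|\le b,\qquad|T_i\setminus S|\le b .
\end{equation}
This holds for $i=0$ with $S=\emptyset$.

Suppose (\ref{inv}) holds, and let $\zeta$ be the smallest block norm of $\x$ on $T_{i+1}$. Lemma~\ref{lem:htp}, with $H^*=T_{i+1}\setminus S$, gives
\[
\rho(S_1)\le10\big(\nu+2\sqrt M\,\zeta\big).
\]
Moreover $|S_1\cup T|\le K+3b\le(1-3\eps/4)M$. Lemma~\ref{lem:replace}(b), with $\beta=\sqrt\sigma/300$, gives a set $S_2$ with
\[
\|\x^{S_2}-\x\|\le C_2\nu+20\beta\sqrt M\,\zeta,\qquad C_2=C_\beta+10\beta .
\]

1) If $20\beta\sqrt M\zeta\le C_2\nu$, this error is at most $2C_2\nu$. Truncation to the $K$ largest blocks at most doubles it, and we are done.

2) Otherwise $\zeta>0$, and the error is less than $40\beta\sqrt M\zeta\le\sqrt b\,\zeta/2$. Let $S_3=\{k:\|\x^{S_2}_k\|>\zeta/2\}$. Every block in $S_3\setminus T$ or $T_{i+1}\setminus S_3$ has error at least $\zeta/2$, so there are at most $b$ such blocks. The set $S_3$ is admissible, enters the next family $\mathcal S$, and satisfies (\ref{inv}) for $i+1$.

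Once $(i+1)b>K$ we have $\zeta=0$, so the first case occurs. This happens within $\lceil12/\sigma\rceil+1$ rounds.
\end{proof}

\begin{corollary}
For every $\y$, if the value $K^*$ of (\ref{l20}) is at most $(1-\eps)M$, then all its minimizers can be computed. In every case, a feasible point with at most $K^*/(1-\eps)+1$ nonzero blocks can be computed.
\end{corollary}
\begin{proof}
With $K=\lfloor(1-\eps)M\rfloor$, the list contains every exact solution with at most $K$ nonzero blocks. If there is none, solve $\y=\A\x$ on the first $\lceil M\rceil$ blocks, which almost surely have full row rank.
\end{proof}

We remark on the sharpness of the range. If $M\le K\le N$, then almost every $\y$ has a solution supported on exactly each set of $K$ blocks, so at least $\binom NK$ solutions. Thus $(1-\eps)M$ cannot be replaced by $M$. If $M\ge2K$, the sparse solution is unique and the list identifies it.

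The constant in Theorem~\ref{thm:list} does not grow with $N$, and the noise level is not an input. Suppose $\y=\A\bar\x+\mathbf v$, where $\bar\x$ has $K$ nonzero blocks, each of norm greater than $C\|\mathbf v\|$. Then some member of $\mathcal L$ has exactly the support of $\bar\x$. Refitting on that support gives the oracle estimator used as the benchmark in \cite{LJG}.

\subsection{The best sparse fit}
\begin{theorem}\label{thm:subset}
For every $\y\in\mathbb R^m$ and $1\le K\le(1-\eps)M$, one can compute $\x$ with
\[
\|\x\|_{2,0}\le(1+\eps)K,\qquad\|\y-\A\x\|\le(1+\eps)\min_{\|\x'\|_{2,0}\le K}\|\y-\A\x'\| .
\]
\end{theorem}
\begin{proof}
Let $\x^*$ attain the minimum $\nu$, and let $T=\supp\x^*$. Theorem~\ref{thm:list} provides $\hat\x\in\mathcal L$ with $\|\hat\x-\x^*\|\le C_1\nu$. Let
\[
S=\{k:\|\hat\x_k\|>2C_1\nu/\sqrt{\eps K}\}.
\]
Then $|S\setminus T|\le\eps K/4$, so $S\cup T$ is admissible. Also
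\[
\|\x^*-\hat\x_S\|\le\|\x^*-\hat\x\|+\|\hat\x_{T\setminus S}\|\le C_1(1+2/\sqrt\eps)\nu .
\]
Hence $\rho(S)\le C_2\nu$ for a constant $C_2$. Apply Lemma~\ref{lem:replace}(a) in the projection regime, with $\rr=\y-\A\x^S$, $\gamma=\mathbf 1_{S\cup T}$, and the new accuracy $\beta=\eps/C_2^2$. It gives $S'$ with $|S'|=|S\cup T|$ and $\rho(S')^2\le(1+\eps)\nu^2$.

The algorithm tries every $\hat\x\in\mathcal L$, every set $S$ formed by its largest blocks, and every resulting $S'$ with $|S'|\le(1+\eps)K$. It returns the fit with the smallest residual.
\end{proof}

\subsection{The zero-point attracting cost}
The infimum in (\ref{zap}) always lies in $[0,\lceil M\rceil]$. A minimizer need not be sparse, so here we use a ridge regime.

\begin{theorem}\label{thm:zap}
Suppose also that $n\ge(1+\eps)m$. For every $\y\in\mathbb R^m$ and $\alpha>0$, one can compute $\x$ with $\A\x=\y$ and
\[
J_\alpha(\x)\le\inf_{\A\x'=\y}J_\alpha(\x')+\eps M .
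\]
\end{theorem}
\begin{proof}
It suffices to obtain the error $6\eps M$ and then replace $\eps$ by $\eps/6$. By rescaling $\y$ we may take $\alpha=1$, and we write $J=J_1$. The function $F$ is concave and $2$-Lipschitz, and $F(w)\ge\min(w,1)$. With $\varphi(g)=g/(1+g)$, the arithmetic--geometric mean inequality gives
\begin{equation}\label{hq}
F(w)\le w^2/g+\varphi(g)\qquad(g>0),
\end{equation}
with equality at $g=w/(1-w)$ when $0<w<1$.

Fix a feasible $\x^*$. If $J(\x^*)>(1-2\eps)M$, a solution on the first $\lceil M\rceil$ blocks is good enough. Assume from now on that $J(\x^*)\le(1-2\eps)M$.

First, we relax the constraint. Put $\lambda_0=\eps^3/48$ and
\[
\Phi(\x)=J(\x)+\|\y-\A\x\|^2/\lambda_0 .
\]
By Lemma~\ref{lem:gauss}(b), any $\x$ can be made feasible by adding a vector on $H_0$ of norm at most $4\|\y-\A\x\|/\eps$. This raises $J$ by at most $8\sqrt{3M}\|\y-\A\x\|/\eps$. The corrected point therefore has cost at most $\Phi(\x)+\eps M$.

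Second, we sparsify $\x^*$. Put $\vartheta=\eps\lambda_0/4$. Independently replace each block of norm $w\in(0,\vartheta)$ by $\vartheta\x^*_k/w$ with probability $w/\vartheta$, and by zero otherwise. By concavity, the expected value of $J$ does not increase. The changes have mean zero and $\|\A_k\|\le2$, so the expected squared residual is at most $4\vartheta J(\x^*)\le4\vartheta M$. Some outcome $\x'$ therefore satisfies
\[
\Phi(\x')\le J(\x^*)+\eps M\le(1-\eps)M .
\]
Its nonzero blocks have norm at least $\vartheta$, so there are at most $M/\vartheta$ of them. Put $B=1+1/\vartheta$ and $w_k=\|\x'_k\|$.

Third, we locate the large blocks. The set $T=\{k:w_k\ge1\}$ has at most $(1-\eps)M$ elements, and $\|\x'_{T^c}\|^2\le M$. By Lemma~\ref{lem:gauss}(a), $\|\y-\A\x'_T\|\le(3+\sqrt B)\sqrt M$. Theorem~\ref{thm:list} with $K=\lfloor(1-\eps)M\rfloor$ gives $\hat\x\in\mathcal L$ with $\|\hat\x-\x'_T\|\le C_1\sqrt M$. Let
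\[
S=\{k:\|\hat\x_k\|>C_1/\sqrt\eps\},\qquad\z'=\x'-\hat\x_S,\qquad\rr=\y-\A\hat\x_S .
\]
Then $|S\setminus T|\le\eps M$, and $S\cup\supp\x'$ has at most $BM$ elements. Moreover
\[
\|\z'\|\le\|\x'_{T^c}\|+\|\x'_T-\hat\x\|+\|\hat\x_{T\setminus S}\|\le C_2\sqrt M,
\]
and hence $\|\rr\|\le C_3\sqrt M$, for constants $C_2$ and $C_3$.

Finally, we optimize the weights. Put $\kappa=\eps\vartheta$, $G=\lceil C_2^2/(\eps\kappa)\rceil$ and $\lambda=\lambda_0/\kappa$. Together with $B$, these define a ridge regime. For valid $\gamma$ equal to $G$ on $S$, let
\[
E(\gamma)=|S|+\sum_{k\notin S}\varphi(\kappa\gamma_k)+\psi(\gamma)/\lambda_0 .
\]
If $\z$ is the minimizer in (\ref{psi}), then (\ref{hq}) and $F\le1$ give $\Phi(\hat\x_S+\z)\le E(\gamma)$.

Choose $\gamma_k=G$ on $S\cup T$, and $\gamma_k=\min\{G,\lceil w_k/(\kappa(1-w_k))\rceil\}$ elsewhere. For $k\notin S$ with $w_k>0$,
\[
\frac{w_k^2}{\kappa\gamma_k}+\varphi(\kappa\gamma_k)\le F(w_k)+\kappa+\frac{w_k^2}{\kappa G}.
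\]
If the cap $G$ is inactive, this follows from the equality case of (\ref{hq}), because $\varphi$ is $1$-Lipschitz. Otherwise it follows from $\varphi(\kappa G)\le\min(w_k,1)\le F(w_k)$. Using $\z'$ as a test vector in (\ref{psi}), we get
\[
E(\gamma)\le\Phi(\x')+|S\setminus T|+\frac{\kappa M}{\vartheta}+\frac{\|\z'\|^2}{\kappa G}\le\Phi(\x')+3\eps M .
\]
Lemma~\ref{lem:replace}(a), with $\beta=\eps\lambda_0/C_3^2$, gives $\gamma'\in\mathcal R(\rr,S)$ with $E(\gamma')\le E(\gamma)+\eps M$. Here the sum of the $\varphi$ terms is unchanged, since $\gamma'$ is a permutation of $\gamma$ and also equals $G$ on $S$. The corrected point built from $\gamma'$ has cost at most $J(\x^*)+6\eps M$.

The algorithm forms these points for all $\hat\x\in\mathcal L$ and all $\gamma'\in\mathcal R(\rr,S)$, together with one solution on the first $\lceil M\rceil$ blocks, and returns the cheapest. This family does not depend on $\x^*$, which was an arbitrary feasible point.
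\end{proof}

\section{Conclusion}
For Gaussian matrices satisfying (\ref{long}), the block sparse problem is tractable for every measurement vector. Its solutions can be listed stably up to a fraction $1-\eps$ of capacity, and the best sparse fit can be approximated in that range. When $n\ge(1+\eps)m$, the BZAP cost can be minimized globally within $\eps M$. All three results follow because a constant number of guessed blocks approximately determines the correlations of the other blocks with the residual.

The exponents in the block length and in the running time depend on $\eps$ and are very large, so we report no simulations. The proofs give no guarantee for short blocks or for the BZAP iteration itself. The least block length for which efficient list recovery up to capacity is possible remains to be determined.

\begin{thebibliography}{99}
\bibitem{Donoho} D.~L.~Donoho, ``Compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, 2006.
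\bibitem{Candes} E.~J.~Cand\`es, J.~Romberg, and T.~Tao, ``Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~2, 2006.
\bibitem{EM} Y.~C.~Eldar and M.~Mishali, ``Robust recovery of signals from a structured union of subspaces,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~11, 2009.
\bibitem{Nat} B.~K.~Natarajan, ``Sparse approximate solutions to linear systems,'' \emph{SIAM J. Comput.}, vol.~24, no.~2, 1995.
\bibitem{FKT} D.~Foster, H.~Karloff, and J.~Thaler, ``Variable selection is hard,'' \emph{Proc. COLT}, 2015.
\bibitem{EKB} Y.~C.~Eldar, P.~Kuppinger, and H.~B\"olcskei, ``Compressed sensing of block-sparse signals: uncertainty relations and efficient recovery,'' arXiv:0906.3173.
\bibitem{SPH} M.~Stojnic, F.~Parvaresh, and B.~Hassibi, ``On the reconstruction of block-sparse signals with an optimal number of measurements,'' arXiv:0804.0041.
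\bibitem{Stojnic} M.~Stojnic, ``Block-length dependent thresholds in block-sparse compressed sensing,'' arXiv:0907.3679.
\bibitem{DJM} D.~L.~Donoho, I.~Johnstone, and A.~Montanari, ``Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising,'' arXiv:1111.1041.
\bibitem{GR} V.~Guruswami and A.~Rudra, ``Explicit codes achieving list decoding capacity: error-correction with optimal redundancy,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~1, 2008.
\bibitem{KKK} S.~Karmalkar, A.~Klivans, and P.~Kothari, ``List-decodable linear regression,'' \emph{Proc. NeurIPS}, 2019.
\bibitem{RY} P.~Raghavendra and M.~Yau, ``List decodable learning via sum of squares,'' \emph{Proc. SODA}, 2020.
\bibitem{LJG} J.~Liu, J.~Jin, and Y.~Gu, ``Efficient recovery of block sparse signals via zero-point attracting projection,'' arXiv:1203.1714.
\bibitem{JGM} J.~Jin, Y.~Gu, and S.~Mei, ``A stochastic gradient approach on compressive sensing signal reconstruction based on adaptive filtering framework,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~4, no.~2, 2010.
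\bibitem{SO} A.~Sakata and T.~Obuchi, ``Perfect reconstruction of sparse signals with piecewise continuous nonconvex penalties and nonconvexity control,'' arXiv:1902.07436.
\bibitem{AKK} S.~Arora, D.~Karger, and M.~Karpinski, ``Polynomial time approximation schemes for dense instances of NP-hard problems,'' \emph{J. Comput. Syst. Sci.}, vol.~58, no.~1, 1999.
\bibitem{GGR} O.~Goldreich, S.~Goldwasser, and D.~Ron, ``Property testing and its connection to learning and approximation,'' \emph{J. ACM}, vol.~45, no.~4, 1998.
\bibitem{FKKV} W.~Fernandez de la Vega, R.~Kannan, M.~Karpinski, and S.~Vempala, ``Tensor decomposition and approximation schemes for constraint satisfaction problems,'' \emph{Proc. STOC}, 2005.
\bibitem{Haagerup} U.~Haagerup, ``An example of a non nuclear $C^*$-algebra, which has the metric approximation property,'' \emph{Invent. Math.}, vol.~50, 1979.
\bibitem{HT} U.~Haagerup and S.~Thorbj{\o}rnsen, ``Random matrices and $K$-theory for exact $C^*$-algebras,'' \emph{Doc. Math.}, vol.~4, 1999.
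\bibitem{Tropp} J.~A.~Tropp, ``Column subset selection, matrix factorization, and eigenvalue optimization,'' \emph{Proc. SODA}, 2009.
\bibitem{Pisier} G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem{Foucart} S.~Foucart, ``Hard thresholding pursuit: an algorithm for compressive sensing,'' \emph{SIAM J. Numer. Anal.}, vol.~49, no.~6, 2011.
\bibitem{BFH} J.-L.~Bouchot, S.~Foucart, and P.~Hitczenko, ``Hard thresholding pursuit algorithms: number of iterations,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~41, no.~2, 2016.
\bibitem{Geman} D.~Geman and G.~Reynolds, ``Constrained restoration and the recovery of discontinuities,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~14, no.~3, 1992.
\bibitem{DS} K.~R.~Davidson and S.~J.~Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
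\bibitem{LM} B.~Laurent and P.~Massart, ``Adaptive estimation of a quadratic functional by model selection,'' \emph{Ann. Statist.}, vol.~28, no.~5, 2000.
\end{thebibliography}
\end{document}
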